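# Exact Fourier-Sparse Recovery over the Hypercube: The Adaptive Query Complexity Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:\mathbb F_2^n\to\mathbb R$ with $k$ nonzero Fourier coefficients can be recovered from $O(nk)$ non-adaptive queries, and its frequencies occupy $nk$ bits. We ask how many queries are needed when each query may depend on earlier answers.

The answer is not proportional to $k$. Let $K$ be a power of two with $K\to\infty$ and $\log K=o(n)$. For every fixed $\varepsilon>0$ and all $K-1\le k\le(2-\varepsilon)K$, we prove that the randomized query complexity is
$$\left(\tfrac12+o(1)\right)nK .$$
So the sparsity can almost double at no asymptotic cost, and the price of an output bit oscillates between a quarter and a half of a query. Adaptivity saves a factor of at least $2-o(1)$. The upper bound holds for arbitrary supports and real coefficients, and is attained in polynomial time to within any fixed relative error.

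## 1 Introduction

Let $Q(n,k)$ be the least worst-case number of queries with which a randomized algorithm recovers every $k$-Fourier-sparse function $f:\mathbb F_2^n\to\mathbb R$ exactly, with probability at least $2/3$. Anonymous (2027) gives a non-adaptive algorithm with $O(nk)$ queries, observes that this matches the length of the output, and leaves open how far its constant can be reduced. We ask for the best constant over all algorithms, including those that use their earlier answers.

**Upper Bounds:** The fast algorithms for this problem hash the spectrum by restricting $f$ to affine subspaces (Scheibler et al., 2015; Amrollahi et al., 2019; Anonymous, 2027). Convex programming needs only $O(nk)$ random samples, but takes time exponential in $n$ (Candès & Plan, 2011). Algorithms for larger families of groups, both adaptive (Kapralov et al., 2019) and non-adaptive (Cheraghchi & Lyu, 2026), have larger query bounds.

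**Lower Bounds:** Haviv & Regev (2015, Theorem 3.7) prove a lower bound of $\Omega(k(n-\log k))$ using indicators of affine subspaces. Their proof concerns queries fixed in advance. We know of no earlier work that determines the leading constant for adaptive queries.

Our main result is the following.

**Theorem 1.** *Let $K=2^d$ with $1\le d\le n$.*

*(a) For every $\varepsilon\in(0,1)$ and $K\ge K_0(\varepsilon)$, Algorithm 2 exactly recovers any $f:\mathbb F_2^n\to\mathbb R$ of Fourier sparsity at most $(2-\varepsilon)K$, with probability at least $2/3$. It uses*
$$\left(\tfrac12+\varepsilon\right)nK+O_\varepsilon(K\log K)$$
*queries and $(nK)^{O_\varepsilon(1)}$ time.*

*(b) $Q(n,K-1)\ge\frac12(K-1)(n-d)$.*

*Hence $Q(n,k)=(\frac12+o(1))nK$ for $K-1\le k\le(2-\varepsilon)K$, when $\varepsilon$ is fixed, $K\to\infty$ and $\log K=o(n)$.*

Choosing the least admissible $K$ gives $Q(n,k)\le(\frac12+o(1))nk$ for every $k\to\infty$ with $\log k=o(n)$. At $k\approx1.99K$, the complexity is about $0.251\,nk$. The theorem does not determine the constant in a window of relative width $o(1)$ just below each jump (see Appendix B).

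**Comparison with Anonymous (2027).** In the range of Theorem 1, the bounds are as follows.

| Result | Access | Queries |
|---|---|---|
| Anonymous (2027) | non-adaptive | at most $400k(n+1)$ |
| Interpolation in the style of Zippel (1979), Section 3 | adaptive | at most $(1+o(1))nk$ |
| Theorem 1 | adaptive | $(\frac12+o(1))nK$, optimal |

Their appendix lowers $400$ to any constant above $144$. Their algorithm is much faster than ours, and we use it once, on a subspace of dimension $O(\log K)$.

**Comparison with Haviv–Regev.** Tracking constants in their argument shows that non-adaptive algorithms need $(1-o(1))nK$ queries (Proposition 1). Theorem 1(a) therefore separates the two models by a factor of at least $2-o(1)$. For part (b) we use the same kind of hard functions, but replace counting by a polynomial argument in the spirit of Brouwer & Schrijver (1978). Related deterministic search problems are studied by Héger et al. (2013).

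**Organization.** Section 2 lists the tools we cite. Section 3 gives a warm-up algorithm with one query per bit. Section 4 develops the main algorithm, and Section 5 proves the lower bounds. Appendix A totals the costs and failure probabilities, and Appendix B discusses what remains open.

## 2 Background

Logarithms are to base 2. Running times count exact operations on real numbers. We write $\chi_\alpha(y)=(-1)^{\langle\alpha,y\rangle}$ and $u=\sum_\alpha\hat u(\alpha)\chi_\alpha$, and put
$$\operatorname{spec}u=\operatorname{supp}\hat u,\qquad \operatorname{dens}u=\Pr_y[u(y)\ne0],\qquad \Delta_wu=u-u(\cdot+w).$$
The distance between $u$ and $u'$ is $\operatorname{dens}(u-u')$. The spectrum of $\Delta_wu$ is $\{\alpha\in\operatorname{spec}u:\langle\alpha,w\rangle=1\}$. In particular, $u$ is invariant under shifts by a subspace $V$ exactly when $\operatorname{spec}u\subseteq V^\perp$.

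Restricting $u$ to a coset $y+W$ sorts its frequencies into *buckets*, the cosets of $W^\perp$. The Fourier coefficients of the restriction are the sums of $\hat u(\alpha)\chi_\alpha(y)$ over the buckets.

Characters are linearly independent. So for any set $J$ of frequencies, Gaussian elimination finds $|J|$ points whose values determine every function with spectrum in $J$. We call these points an *interpolation set* for $J$.

The *additive energy* $\Lambda(A)$ is the number of quadruples in $A^4$ with sum zero. We use four known results.

**Fact 1** (uncertainty; Aldahleh et al., 2025, Theorem 1.8). If $u\ne0$, then
$$|\operatorname{spec}u|^3\ge\Lambda(\operatorname{spec}u)\ge(\operatorname{dens}u)^{-3}.$$

**Fact 2** (Balog & Szemerédi, 1994, and Gowers, 1998, combined with Ruzsa, 1999). For every $\eta>0$ there is $M_0$ with the following property. If $A\subseteq\mathbb F_2^h$, $|A|\le2K$ and $\Lambda(A)>\eta K^3$, then some subspace of size at most $M_0K$ contains at least $2K/M_0$ elements of $A$.

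**Fact 3** (Erdős, 1945). A sum of $j\ge1$ nonzero reals with independent uniform signs vanishes with probability at most $\min\{1/2,\,j^{-1/2}\}$.

**Fact 4** (concatenated codes; Forney, 1966). For every $\theta>0$ there is $\delta\in(0,1)$ with the following property. For every $N$, one can construct a binary matrix with $N$ columns and at most $\theta N$ rows such that each vector of weight at most $\delta N$ can be recovered from its product with the matrix. Construction and recovery take polynomial time.

## 3 A Warm-Up Algorithm

Let $f$ have sparsity $k\le2K$, and fix a constant $\ell\ge2$. Call a subspace $H\le\mathbb F_2^n$ *faithful* if no nonzero sum of at most $\ell$ frequencies of $f$ lies in $H^\perp$. By a union bound, a uniformly random subspace of dimension
$$h=\lceil\ell\log(2K+1)\rceil+7$$
is faithful with probability at least $1-2^{-7}$.

The algorithm of Anonymous (2027, Theorem 1) recovers a $k$-sparse function of $h$ variables with $O(hk)$ queries, in polynomial time, with probability $2/3$. A majority vote over constantly many runs raises this to $0.99$. If $n\le h$ we apply it to $f$ and are done. Otherwise we apply it to $f|_H$.

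**Reduction to signs.** Suppose that $H$ is faithful and $f|_H=\sum_{\alpha\in S}a_\alpha\chi_\alpha$ is known, with all $a_\alpha\neq0$. We identify both $H$ and its character group with $\mathbb F_2^h$. Each $\alpha\in S$ is the restriction of exactly one frequency $\tilde\alpha$ of $f$. With $\sigma_\alpha(x)=\langle\tilde\alpha,x\rangle$, the *slice* of $f$ at $x$ is
$$f_x(y):=f(x+y)=\sum_{\alpha\in S}(-1)^{\sigma_\alpha(x)}a_\alpha\chi_\alpha(y),\qquad y\in H.\tag{1}$$
The map $\sigma:\mathbb F_2^n\to\mathbb F_2^S$ is linear, is known on $H$, and determines $f$. Let $e_1,\dots,e_N$ be a basis of a complement of $H$, where $N=n-h$.

> **Algorithm 1: One Query per Bit**
> 1. Sample $H$ with $\ell=2$ and recover $f|_H$.
> 2. For each $i$, query $f_{e_i}$ on an interpolation set for $S$ and read off $\sigma(e_i)$.

**Theorem 2.** *For $k\ge2$, $Q(n,k)\le nk+O(k\log k)$.*

*Proof.* Take $K$ between $k/2$ and $k$. The first line costs $O(k\log k)$ queries and succeeds with probability above $0.98$. By (1), each $\sigma(e_i)$ is then found from $|S|\le k$ queries. ∎

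Interpolation also lets us repair a procedure that occasionally errs.

**Lemma 1.** *Let $\theta,\delta$ be as in Fact 4. Let $\Phi$ be an $\mathbb F_2$-linear map on $\mathbb F_2^n$ such that $\Phi(x)$ can be computed from $\sigma(x)$. Suppose we have a guess for each $\Phi(e_i)$, wrong with probability at most $\delta/100$. Then $2\theta NK$ further queries correct all the guesses, with probability at least $0.99$.*

*Proof.* By Markov's inequality, at most $\delta N$ guesses are wrong with probability at least $0.99$. For each row $(\lambda_1,\dots,\lambda_N)$ of the matrix in Fact 4, compute $\Phi(\sum\lambda_ie_i)$ by interpolation, using at most $2K$ queries. Subtract the value predicted by the guesses, and decode each output coordinate of $\Phi$ separately. ∎

## 4 The Main Algorithm

Consider first the indicator of a subspace of codimension $d$. Each slice is nonzero on one of $K$ cosets, which we think of as a needle. A search in random order finds the needle after about $K/2$ queries, and an adaptive algorithm can then stop.

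We reduce every function to this situation. With $\theta K$ queries per slice, for an arbitrarily small constant $\theta$, we learn everything except the positions of boundedly many needles. A parity argument shows that, below sparsity $(2-\varepsilon)K$, all needles but one have density at least $2/K$. We search only for the remaining needle. By mixing earlier directions into these queries, we make the accidental hits on the other needles locate those as well.

> **Algorithm 2: Adaptive Sparse Fourier Recovery**
> 1. Sample $H$ and recover $f|_H$.
> 2. Without queries, compute the subspaces $B_c$ and $U$, the function $g$, and the needles $\nu_c$ defined below.
> 3. For each $e_i$, guess the signs outside $\bigcup_c B_c$ and the shift of $g$ modulo $U$ (Lemma 6). Correct the guesses by Lemma 1.
> 4. Split the directions into blocks of constant size, and guess $\sigma$ on each block (Lemma 9).
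> 5. Correct the guesses by Lemma 1 and output the spectrum.

### 4.1 Analysis of Algorithm 2

**Setup.** Fix $\varepsilon$, put $\theta=\varepsilon/11$, and take $\delta$ from Fact 4. All further constants depend only on $\varepsilon$. Asymptotic notation refers to $K\to\infty$, and $K$ is assumed large. We condition on $H$ being faithful and on $f|_H$ being correctly recovered. Since $|H|=K^{O(1)}$, functions on $H$ can be stored as tables.

Call a subspace of frequencies *$M$-dense* if it is spanned by elements of $S$, has size at most $MK$, and contains at least $K/M$ elements of $S$. An *$M$-family* is a collection of at most $M$ such subspaces.

**Step 1: a few subspaces hold the structure of the spectrum.**

**Lemma 2.** *For every $\eta>0$ there is an integer $M$ such that one can find, in expected polynomial time, an $M$-family $(B_i)$ with $\Lambda(S\setminus\bigcup B_i)\le\eta K^3$.*

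*Proof.* Start with $A=S$. If $\Lambda(A)>\eta K^3$, let $W$ be the subspace given by Fact 2, and sample elements of $A$ one at a time. Suppose their span lies in $W$ and contains fewer than $K/M_0$ elements of $A$. Then the next sample enlarges the span within $W$ with probability at least $1/(2M_0)$.

So with probability at least $(2M_0)^{-\log(M_0K)}=K^{-O(1)}$, we reach a span of size at most $M_0K$ that contains at least $K/M_0$ elements of $A$. Retry until this happens, add the span to the family, and delete its elements from $A$. There are at most $2M_0$ deletions. ∎

On such subspaces, the unknown signs amount to a shift.

**Lemma 3.** *Let $(B_i)$ be an $M$-family and let $\ell\ge9M^3$. There is a linear map $Z:\mathbb F_2^n\to H$, equal to the identity on $H$, such that $\sigma_\alpha(x)=\langle\alpha,Zx\rangle$ for all $x$ and all $\alpha\in S\cap\sum B_i$.*

*Proof.* The Cayley graph of $B_i$ with generators $S\cap B_i$ is connected, and each closed neighbourhood contains at least a $1/M^2$ fraction of its vertices. Taking every third vertex of a shortest path gives disjoint closed neighbourhoods, so the diameter is less than $3M^2$. Hence each $\beta\in\sum B_i$ is a sum of at most $3M^3$ elements $\alpha_j\in S$.

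Define $\phi_x(\beta)=\sum_j\sigma_{\alpha_j}(x)$. By faithfulness, whenever at most $9M^3$ elements of $S$ sum to zero, so do the corresponding frequencies of $f$. Thus $\phi_x$ is well defined and additive, and it equals $\langle\cdot,z\rangle$ for some $z\in H$. Choose such a $z$ for each $x=e_i$ and extend linearly. ∎

Next we find one family that covers the spectra of all functions of very small support.

**Lemma 4.** *For every $C\ge1$ there is an integer $M$ such that one can find, in expected polynomial time, an $M$-family $(B_i)$ with the following property. If $\operatorname{spec}u\subseteq S$ and $\operatorname{dens}u\le C/K$, then $\operatorname{spec}u\subseteq\bigcup B_i$.*

*Proof.* Take $B_1,\dots,B_m$ from Lemma 2 with $\eta=1/(4C^3)$, and put
$$\tau=\frac{8^{-m}}{100(m+1)C^3},\qquad\lambda=\frac K{2^mC}.$$
While a coset of some $B_i$, other than $B_i$ itself, contains more than $\tau K$ elements of $S$, adjoin one of them to $B_i$. Each subspace doubles at most $2/\tau$ times, so we end with an $M$-family for some $M=M(C)$.

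Suppose that $J=\operatorname{spec}u\setminus\bigcup B_i$ is nonempty. Then $\Lambda(J)\le\eta K^3$, and every coset of every $B_i$ contains at most $\tau K$ elements of $J$. Choose independent uniform $v_i\in B_i^\perp$, and let
$$J'=\operatorname{spec}(\Delta_{v_1}\cdots\Delta_{v_m}u)\subseteq J.$$
Each element of $J$ lies in $J'$ with probability $2^{-m}$. The differenced function has density at most $1/\lambda$, so Fact 1 gives $\Lambda(J')\ge\lambda^3$ whenever $J'\neq\emptyset$. In particular $|J|\ge\lambda$.

The events $\alpha\in J'$ and $\beta\in J'$ are independent unless $\alpha+\beta$ lies in some $B_i$. Hence $\operatorname{Var}|J'|\le2^{-m}|J|\,m\tau K$, and Chebyshev's inequality gives
$$\Pr[J'=\emptyset]\le 2^mm\tau K/|J|\le4^mm\tau C\le\tfrac12.$$
Therefore $\mathbb E\,\Lambda(J')\ge\lambda^3/2$.

On the other hand, consider a zero-sum quadruple in $J$. If its first three entries are linearly independent modulo every $B_i$, it survives in $J'$ with probability at most $8^{-m}$. Otherwise a sum of two or three of these entries lies in some $B_i$. There are at most $4m(2K)^2\tau K$ quadruples of the second kind. So
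$$\mathbb E\,\Lambda(J')\le8^{-m}\eta K^3+16m\tau K^3\le(0.25+0.16)\lambda^3,$$
a contradiction. ∎

**Step 2: everything but a shift is cheap to learn.** Signs on a set of low energy can be found by running the random coin-weighing scheme of Erdős & Rényi (1963) in all buckets at once.

**Lemma 5.** *There is $\eta=\eta(\theta)>0$ with the following property. If $A\subseteq S$ and $\Lambda(A)\le\eta K^3$, then there is a set of at most $\theta K$ points whose values determine every function of the form $\sum_{\alpha\in A}\pm a_\alpha\chi_\alpha$. The set can be found in expected polynomial time, and decoding takes polynomial time.*

*Proof.* Let $L$ be a large constant power of two, and put $L'=\lceil48L/\theta\rceil$ and $t=\lfloor\theta L/2\rfloor$. Let $W$ be spanned by $\log(K/L)$ independent uniform vectors of $H$. Any $j+1$ affinely independent frequencies share a bucket with probability $(L/K)^j$.

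Choose independent uniform $y_1,\dots,y_t\in H$. The cosets $y_i+W$ contain at most $\theta K/2$ points and give $t$ signed sums for each bucket. Call a bucket *resolved* if it has at most $L'$ elements of $A$ and these sums distinguish all sign patterns on them. A bucket can be unresolved in three ways.

*Large buckets.* A given frequency has at most $2L$ companions in expectation. So its bucket has more than $L'$ elements with probability at most $\theta/24$. This affects at most $\theta K/12$ frequencies in expectation.

*Small, affinely independent buckets.* In such a bucket the vector $(\chi_\alpha(y_i))_\alpha$ is uniform up to a global sign. We apply Fact 3 to each difference of two sign patterns, separating those with at most $\sqrt{L'}$ nonzero entries from the rest. The bucket is unresolved with probability at most
$$(2L'+1)^{\sqrt{L'}}\,2^{-t}+3^{L'}(L')^{-t/4}.$$
Since $t=\Theta_\theta(L')$, we can fix $L$ so that this is at most $\theta/24$. Again at most $\theta K/12$ frequencies are affected in expectation.

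*Small, affinely dependent buckets.* Such a bucket contains a minimal affinely dependent set. This set has sum zero, even size $j\in[4,L']$, and affine dimension $j-2$. The number of zero-sum $j$-tuples in $A$ is
$$\mathbb E_y\Big(\sum_{\alpha\in A}\chi_\alpha(y)\Big)^j\le(2K)^{j-4}\Lambda(A).$$
So the expected number of affected frequencies is at most $L'\sum_{j=4}^{L'}2^{j-4}L^{j-2}\eta K$. We choose $\eta$ to make this at most $\theta K/12$.

With probability at least $1/2$, at most $\theta K/2$ frequencies lie in unresolved buckets. This can be checked without queries, and we retry until it holds. We then add an interpolation set for those frequencies. To decode, try all sign patterns in each resolved bucket, subtract, and interpolate the rest. ∎

We now fix the objects used by the algorithm.

- Apply Lemma 2 with this $\eta$ to get an $M_1$-family $(B_i')$, and put $r=2M_1$.
- Choose $C\ge1$ with $(2r+1)e^{-C\theta/(4r+2)}\le\delta/100$.
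- Apply Lemma 4 with this $C$ to get an $M_2$-family.
- Put $R=K2^{-\sqrt d}$. While two members of the $M_2$-family share more than $R$ elements, replace them by their sum. Call the resulting subspaces $B_1,\dots,B_m$, and put $V_c=B_c^\perp$.

The constants $M_1,M_2$ do not depend on $H$, so we may take $\ell=9\max(M_1,M_2)^3$. The quantity $\dim B-d+\sqrt d$ is subadditive under a merge, and initially it is at most $\log M_2+\sqrt d$. Hence
$$|B_c|\le K^{1+o(1)},\qquad|S\cap B_c|\ge K/M_2,\qquad|B_c\cap B_{c'}|\le R\quad(c\ne c').\tag{2}$$

Let $S^*=S\cap\bigcup B_c$ and $g=\sum_{\alpha\in S^*}a_\alpha\chi_\alpha$. Take $Z$ from Lemma 3, applied to the $M_2$-family before merging. Then
$$f_x=f_x^{\rm out}+g(\cdot+Zx),\tag{3}$$
where $f_x^{\rm out}$ collects the terms of (1) outside $S^*$. Finally, let
$$U=\operatorname{span}\{w\in H:\operatorname{dens}\Delta_wg\le C/K\}.$$
Every $w\in U$ is a sum of at most $h$ generators, so $\operatorname{dens}\Delta_wg\le hC/K$.

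**Lemma 6.** *For any $x$, one can compute*
$$\Phi(x)=\big((\sigma_\alpha(x))_{\alpha\notin S^*},\ Zx+U\big)$$
*with $3\theta K$ queries and error probability at most $\delta/100$.*

*Proof.* Query $f_x$ on the set given by Lemma 5 for $A=S\setminus\bigcup B_i'$. Each linear functional on $\sum B_i'$ proposes signs on $S\setminus A$. For each proposal, subtract the proposed terms and try to decode the signs on $A$. This gives a list of at most $(M_1K)^{M_1}\le K^r$ functions with spectrum $S$. By Lemma 3 the list contains $f_x$.

We now run a variant of the halving algorithm with sampled equivalence queries (Angluin, 1988). After every query, delete the inconsistent members of the list. Call a value *popular* at $y$ if at least a $1-K^{-1/2}$ fraction of the current list takes it at $y$. Repeat the following.

- If some $y$ has no popular value, query it. This happens $O(\sqrt K\log K)$ times in all.
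- Otherwise, let $\psi(y)$ be the popular value at $y$. Test $\psi$ against $f_x$ at $\lceil\theta K/(2r+1)\rceil$ fresh uniform points, and stop if they all agree.

A failed test shrinks the list by a factor of at least $\sqrt K$, so there are at most $2r+1$ tests. The loop therefore costs at most $2\theta K$ queries. By the choice of $C$, the final $\psi$ is within distance $C/(2K)$ of $f_x$, except with probability $\delta/100$. Assume that it is.

Pick any $u$ in the original list within distance $C/(2K)$ of $\psi$. Then $\operatorname{dens}(u-f_x)\le C/K$, so by Lemma 4 the signs of $u$ are correct outside $S^*$. This gives $f_x^{\rm out}$. Next pick any $z$ such that $f_x^{\rm out}+g(\cdot+z)$ is within distance $C/(2K)$ of $\psi$. By (3) such a $z$ exists, and it satisfies $\operatorname{dens}\Delta_{z+Zx}\,g\le C/K$. Hence $z+U=Zx+U$. ∎

The map $\Phi$ is linear. It can be computed from $\sigma$, because $U$ contains every $w$ orthogonal to $S^*$. So Lemma 1 applies, and from now on we assume that $\Phi$ is known everywhere. Adding a suitable element of $H$ to each $e_i$, we may also assume that $Ze_i\in U$ for all $i$.

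**Step 3: what remains is a sum of needles.**

**Lemma 7.** *Let $B_1,\dots,B_m$ be any subspaces whose pairwise intersections have size at most $R$, and let $U\le H$. Put $\kappa_m=2^mm!$ and suppose that $3m\kappa_m\rho R<1$. Let $g$ satisfy $\operatorname{spec}g\subseteq U^\perp\cup\bigcup B_c$ and $\operatorname{dens}\Delta_wg\le\rho$ for all $w\in U$. Then*
$$g=p+\sum_{c=1}^m\nu_c,$$
*where $p$ is $U$-invariant, $\operatorname{spec}\nu_c\subseteq B_c$, and $\operatorname{dens}\nu_c\le\kappa_m\rho$.*

*Proof.* We use induction on $m$. For $m=0$ take $p=g$.

Let $m\ge1$ and $w\in U$. The function $\Delta_wg$ has spectrum in $\bigcup B_c$, and all its differences have density at most $2\rho$. Apply the induction hypothesis to it, with $B_m^\perp$ in place of $U$. This gives
$$\Delta_wg=\sum_{c=1}^mu_c^w,\qquad\operatorname{spec}u_c^w\subseteq B_c.$$
The first $m-1$ terms have density at most $2\kappa_{m-1}\rho$. Since the sum has density at most $\rho$, every term has density at most $\kappa_m\rho$.

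For $w,w'\in U$, the functions $\xi_c=u_c^{w+w'}-u_c^w-u_c^{w'}(\cdot+w)$ sum to zero. So each frequency of $\xi_c$ also lies in another $B_{c'}$, and $|\operatorname{spec}\xi_c|\le mR$. As $\operatorname{dens}\xi_c\le3\kappa_m\rho$, Fact 1 forces $\xi_c=0$. Averaging this identity over $w'$ shows that $\varphi_c=\mathbb E_{w'\in U}\,u_c^{w'}$ satisfies $\Delta_w\varphi_c=u_c^w$.

On each coset of $U+B_c^\perp$, subtract from $\varphi_c$ a most frequent value, and call the result $\nu_c$. Then $\operatorname{spec}\nu_c\subseteq B_c$ and $\Delta_w\nu_c=u_c^w$ for $w\in U$. Hence $g-\sum\nu_c$ is $U$-invariant.

For fixed $y$ and uniform $w\in U$, the value $\varphi_c(y+w)$ is distributed as $\varphi_c$ at a uniform point of $y+U+B_c^\perp$. It equals $\varphi_c(y)$ with probability at most the frequency of the most frequent value there. Averaging over $y$ gives $\operatorname{dens}\nu_c\le\mathbb E_w\operatorname{dens}u_c^w\le\kappa_m\rho$. ∎

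Apply the lemma to our $g$ with $\rho=hC/K$. Its hypothesis holds because $\rho R=O(d2^{-\sqrt d})$. We call the resulting $\nu_c$ *needles*. Each has density at most $\mu:=\kappa_m\rho=O(d/K)$, so by (2) its support is a union of $K^{o(1)}$ cosets of $V_c$.

By (3), for $x\in\operatorname{span}(e_1,\dots,e_N)$ and $y\in H$, one query to $f$ evaluates
$$F(x,y):=f_x(y)-f_x^{\rm out}(y)-p(y)=\sum_c\nu_c(y+Zx).\tag{4}$$
Different needles rarely meet. For $c\ne c'$, the subspace $V_c+V_{c'}$ has index at most $R$ in $H$. So for every $w$,
$$\Pr_{v\in V_c}[\nu_{c'}(w+v)\ne0]\le R\mu=o(1).\tag{5}$$

The next lemma is the source of the staircase. It adapts the degree bound of Bernasconi & Codenotti (1999) to real-valued functions.

**Lemma 8.** *Let $\nu\ne0$ and $|\operatorname{spec}\nu|<2^{D+1}$, where $D\ge0$ is an integer. With probability more than $1/4$, every coset of the span of $D$ independent uniform vectors meets $\operatorname{supp}\nu$. In particular, $\operatorname{dens}\nu\ge2^{-D}$.*

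*Proof.* The conditions $\operatorname{supp}u\subseteq\operatorname{supp}\nu$ and $\operatorname{spec}u\subseteq\operatorname{spec}\nu$ form a homogeneous rational linear system with a nonzero solution. So they have an integer-valued solution $u$ with at least one odd value. Let $D'$ be the degree of $u\bmod2$ as a multilinear polynomial over $\mathbb F_2$. Then
$$\omega(v_1,\dots,v_{D'})=\sum_{I\subseteq[D']}u\Big(y+\sum_{i\in I}v_i\Big)\bmod2$$
does not depend on $y$, and is a nonzero alternating multilinear form.

Suppose $\omega(v_1,\dots,v_{D'})=1$. Then the $v_i$ span a subspace $W$ of dimension $D'$, and $u$ has odd sum on every coset of $W$. So every coset meets $\operatorname{supp}\nu$. Every signed sum of $u$ over $W$ is also odd, so $u|_W$ has $2^{D'}$ nonzero Fourier coefficients. Restriction cannot increase sparsity, and therefore $D'\le D$.

For a nonzero alternating $j$-form, the vectors $v$ with $\omega(v,\cdot)\equiv0$ form a subspace. It meets the span of any nonvanishing tuple trivially, so its codimension is at least $j$. Fixing the arguments one at a time gives $\Pr[\omega=1]\ge\prod_{j\ge1}(1-2^{-j})>1/4$. ∎

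Call $c$ *active* if $|B_c\cap U^\perp|\le R$. If $c$ is inactive, then $Ze_i+V_c$ has only $|B_c|/|B_c\cap U^\perp|\le K^{o(1)}$ possible values, because $Ze_i\in U$.

If $c$ is active, remove from $B_c$ the at most $mR$ frequencies that lie in $U^\perp$ or in another $B_{c'}$. On the rest, $\hat\nu_c=\hat g$. These remaining sets are disjoint, and by (2) each meets $S$. Thus every active needle is nonzero, and
$$\sum_{c\text{ active}}|\operatorname{spec}\nu_c|\le(2-\varepsilon)K+m^2R<2K.$$
If there is an active needle, let $\nu_1$ be one with the largest spectrum. Every other active needle has fewer than $K$ frequencies, so Lemma 8 gives
$$\operatorname{dens}\nu_c\ge2/K\qquad\text{for active }c\ne1.\tag{6}$$

Now apply Lemma 8 to $\nu_1$ with $D=d$. For $c\ne1$, the $d$ random vectors fail to span $H/(V_1+V_c)$ with probability at most $R/K=o(1)$. Enlarging their span if necessary, we find a subspace $T$ with
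$$|T|=K,\qquad\text{every coset of }T\text{ meets }\operatorname{supp}\nu_1,\qquad T+V_1+V_c=H\quad(c\ne1).\tag{7}$$

**Step 4: one search finds all the needles.**

**Lemma 9.** *There is a constant $b$ such that $\sigma$ can be computed on any $b$ of the directions $e_i$ with $(\frac12+4\theta)bK$ queries and error probability at most $\delta/100$.*

*Proof.* Call the directions $e_1,\dots,e_b$, and let $E$ be their span. If no needle is active, go directly to the decoding paragraph at the end. Otherwise let $\Pi=\{w:\Delta_w\nu_1=0\}$, a subspace containing $V_1$.

*Probes.* To *probe* the value $\nu_1(y+Ze_i)$, take the majority of $F(e_i,y+v)$ over $d$ independent uniform $v\in V_1$. By (5), a probe errs with probability at most $2^d(mR\mu)^{d/2}\le1/K$.

*The search.* There are $b$ rounds. At the start of round $i$, the cosets $Ze_j+\Pi$ are known for $j<i$. Choose a uniform $y_i\in H$, and visit the elements $t\in T$ in uniformly random order. At $t$, choose uniformly
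$$x\in e_i+\operatorname{span}(e_1,\dots,e_{i-1}),\qquad y\in y_i+t+Z(x+e_i)+\Pi,$$
and query $F(x,y)$. The second coset is known. By (4), the answer is $\sum_c\nu_c(w)$ at the point $w=y+Zx$. Given $y_i$, this point is uniform in $y_i+t+Ze_i+\Pi$ and **independent of $x$**.

Whenever the answer is nonzero, probe $\nu_1(y_i+t+Ze_i)$. The first nonzero probe shows that $Ze_i\in y_i+t+\operatorname{supp}\nu_1$, which leaves $K^{o(1)}$ candidates for $Ze_i+\Pi$. Two distinct candidates give distinct shifts of $\nu_1$, so one probe eliminates at least one of them. In this way we determine $Ze_i+\Pi$.

Let $t_i$ be the lexicographically first $t\in T$ with $\nu_1(y_i+t+Ze_i)\ne0$. It exists by (7), and it is now known. Continue the round until $t_i$ has been visited.

After round $b$, make $\lceil2\theta bK\rceil$ *extra* queries at independent uniform $(x,y)\in E\times H$. For these too, $w=y+Zx$ is independent of $x$.

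*Rare events.* For the analysis, draw in advance all the $y_i$, all the orders, and all the pairs $(x,w)$, including those of unvisited $t$. There are at most $2bK$ points $w$, and each is uniform on $H$. The following hold with probability $1-o(1)$.

1. No $w$ lies in the supports of two needles. By (5), the expected number that do is at most $2bKm^2R\mu^2=O(d^22^{-\sqrt d})$.
2. At most $d^2$ of the points lie in the support of some needle. The expected number is $O(d)$.
3. Every probe is correct. Given item 2, only $K^{o(1)}$ probes are made.

On these events, the first visited point of $\operatorname{supp}\nu_1$ in each round is detected, and round $i$ ends exactly at $t_i$. It therefore suffices to analyze the process that always ends round $i$ at $t_i$, with no conditioning.

*Cost.* The element $t_i$ depends only on $y_i$. So the lengths of the rounds are independent and uniform on $\{1,\dots,K\}$. Their sum is at most $b(K+1)/2+\theta bK$, except with probability $1/(\theta^2b)$.

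*The hits span $E$.* Call a query a *$c$-hit* if $\nu_c(w)\ne0$. We claim that, with high probability, the vectors $x$ of the $c$-hits span $E$ for each active $c$. For $c=1$ the queries at $t_1,\dots,t_b$ give a triangular basis.

Fix an active $c\ne1$. Mark each point $w$ with $\nu_c(w)\ne0$ independently with probability $2/(K\operatorname{dens}\nu_c)$, which is at most one by (6). Given $y_i$, the $K$ points of round $i$ are marked independently. The expected number of marks among them is exactly $2$, since $T+\Pi+V_c=H$. The order is independent of the marks, and each $t$ is visited with probability at least $1/2$.

Hence the numbers $X_i$ of visited marked points in the rounds are independent, with $\mathbb EX_i\ge1$ and $\mathbb EX_i^2\le6$. By Kolmogorov's maximal inequality, except with probability $6/(\theta^2b)$,
$$\sum_{j>i}X_j\ge b-i-\theta b\qquad\text{for all }i.$$
The number of marked extra queries is binomial with mean at least $4\theta b$. It is at least $2\theta b$, except with probability $1/(\theta b)$. When both bounds hold, at least $b-i+\theta b$ of the $c$-hits come after round $i$, for every $i$.

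Condition on everything except the vectors $x$. Let $\phi$ be a nonzero linear functional on $E$, and let $i$ be least with $\phi(e_i)=1$. There are $2^{b-i}$ such functionals. For the queries after round $i$, the values $\phi(x)$ are independent uniform bits. So some nonzero $\phi$ vanishes on all $c$-hits with probability at most
$$\sum_{i=1}^b2^{b-i}\,2^{-(b-i+\theta b)}=b2^{-\theta b}.$$

*Decoding.* For an active $c$, enumerate all choices of $b$ queries with nonzero answers whose vectors $x$ form a basis of $E$. For each chosen query, enumerate the cosets of $V_c$ in $\operatorname{supp}\nu_c$ that might contain $y+Zx$. Each choice proposes a value for $Z|_E$ modulo $V_c$. There are at most $d^{2b}K^{o(1)}=K^{o(1)}$ proposals. By item 1 and the spanning claim, one of them is correct. For an inactive $c$, there were only $K^{o(1)}$ possibilities to begin with.

Combining these over all $c$ in (4) gives $K^{o(1)}$ candidates for $F$ on $E\times H$, including the true one. Query points where two surviving candidates differ until only one function survives. This gives each slice $f_{e_i}$, and hence each $\sigma(e_i)$.

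The total cost is at most $(\frac12+3\theta)bK+K^{o(1)}$, and we abort if it exceeds $(\frac12+4\theta)bK$. The error probability is at most
$$\frac1{\theta^2b}+M_2\Big(\frac7{\theta^2b}+b2^{-\theta b}\Big)+o(1).$$
This is below $\delta/100$ when first $b$, and then $K$, is large enough. ∎

## 5 The Lower Bound

Put $s=n-d$ and identify $\mathbb F_2^n$ with $\mathbb F_2^s\times\mathbb F_K$, where $\mathbb F_K$ is the field of order $K$. For $a\in\mathbb F_K^s$ define
$$f^a(x,y)=\mathbf 1\Big[y=\sum_ia_ix_i\Big]-\frac1K.$$
The indicator is that of an $\mathbb F_2$-subspace of codimension $d$, so $f^a$ has exactly $K-1$ nonzero Fourier coefficients. A query has two possible answers. We call it a *hit* if the equation holds and a *miss* otherwise.

*Proof of Theorem 1(b).* Suppose $q$ queries suffice. Fixing the random coins gives a deterministic algorithm that is correct for all $a$ in a set $\mathcal G$ of size at least $\frac23K^s$. For $a\in\mathcal G$, define a polynomial over $\mathbb F_K$ by
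$$P_a(X_1,\dots,X_s)=\prod_{(x,y)}\Big(y-\sum_ix_iX_i\Big),$$
where the product runs over the misses made on input $f^a$. Then $\deg P_a\le q$ and $P_a(a)\ne0$.

Distinct elements of $\mathcal G$ produce distinct answer strings. Order these strings lexicographically, with a hit before a miss. If $a'$ precedes $a$, then the query at which their runs first differ is a hit for $a'$ and a miss for $a$. So $P_a(a')=0$. The matrix $(P_a(a'))$ is thus triangular with nonzero diagonal, and the $P_a$ are linearly independent as functions on $\mathbb F_K^s$.

Reducing by $X_i^K=X_i$ does not increase degrees. Therefore
$$|\mathcal G|\le\Big|\Big\{j\in\{0,\dots,K-1\}^s:\sum_ij_i\le q\Big\}\Big|.$$
If $q<(K-1)s/2$, the reflection $j_i\mapsto K-1-j_i$ shows that the right side is at most $K^s/2$. This is a contradiction. ∎

For comparison, here is the argument of Haviv & Regev (2015) with its constant made explicit.

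**Proposition 1.** *As $K,s\to\infty$, non-adaptive recovery at sparsity $K-1$ requires $(1-o(1))Ks$ queries.*

*Proof.* Fix $\gamma\in(0,1/2)$ and a set of at most $(1-2\gamma)Ks$ queries. Discard those with $x=0$, which carry no information. For uniform $a$, each remaining query hits with probability $1/K$, and any two of these events are independent or disjoint. By Chebyshev's inequality, there are at most $(1-\gamma)s$ hits with probability $1-o(1)$. The number of answer strings with so few hits is at most $(eK/(1-\gamma))^{(1-\gamma)s}=o(K^s)$. So any decoder succeeds with probability $o(1)$. ∎

## Appendix

## A Remaining Parts of the Proof of Theorem 1

The constants are chosen in the order $\theta,\delta,\eta,M_1,C,M_2,\ell,b,K_0$. Each depends only on $\varepsilon$ and on those before it.

**Success Probability.** The subspace $H$ is unfaithful with probability at most $2^{-7}$, and the recovery of $f|_H$ fails with probability at most $0.01$. Lemmas 6 and 9 supply the guesses required by Lemma 1, for $\Phi$ and for $\sigma$ respectively. Each of the two corrections fails with probability at most $0.01$. Stopping the randomized preprocessing at 100 times its expected time bound adds another $0.01$. The total is below $0.05$.

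**Query Complexity.** Recovering $f|_H$ costs $O_\varepsilon(K\log K)$ queries. Lemma 6 costs $3\theta NK$ over all directions, and Lemma 9 costs at most $(\frac12+4\theta)NK$ over all blocks. Fewer than $b$ directions are left over, and we interpolate these at cost $O_\varepsilon(K)$. The two corrections cost $4\theta NK$. The sum is at most
$$\left(\tfrac12+11\theta\right)nK+O_\varepsilon(K\log K),$$
and $11\theta=\varepsilon$. The algorithm halts if it reaches its query or time budget, so the bounds also hold on unsuccessful runs.

**Time Complexity.** The space $H$ and all candidate lists have size $K^{O_\varepsilon(1)}$. Fourier transforms, distances, energies, the subspaces $U$ and $\Pi$, and the conditions (7) can therefore be computed or checked exhaustively. The proof of Lemma 7 is a recursion of constant depth with at most $|H|$ branches per call. The remaining operations are those of Lemmas 2 and 5, Fact 4, and linear algebra. The total time is $(nK)^{O_\varepsilon(1)}$.

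This proves part (a). The last assertion of Theorem 1 follows from part (b) and from part (a) applied with an arbitrarily small $\varepsilon'\le\varepsilon$. ∎

## B Discussion

### B.1 The Window Below a Jump

When $k=(2-o(1))K$ and $k\le2K-2$, Theorem 1 only places $Q(n,k)$ between $(\frac12-o(1))nK$ and $(1+o(1))nK$. Our method meets a concrete obstacle there. Let $V,V'$ have codimension $d$ and satisfy $V^\perp\cap V'^\perp=\{0\}$. Then $\mathbf 1_V+\mathbf 1_{V'}-2/K$ has sparsity $2K-2$ and two needles of density $1/K$, so (6) fails. We do not know the optimal constant for this family.

### B.2 Extensions

The additive term $O_\varepsilon(K\log K)$ is not negligible when $k=2^{\Theta(n)}$, and we do not determine the constant in that regime. The threshold $K_0$ and the exponent in the running time come from Fact 2 and are very large. It remains open whether the optimal number of queries can be reached in time $nk\cdot\operatorname{polylog}(nk)$.
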